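# Sharp Limits on the Interactions of Gaussian Kernel-Structured Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-structured determinantal point processes (KS-DPPs) give each of $N$ items a quality and a latent feature in $\mathbb R^D$, and obtain a full-rank kernel matrix from a nonlinear kernel function. We bound the interactions that this construction can produce with the Gaussian kernel. For all features, qualities and bandwidths with expected subset size $\mu>2$, we show that (a) the random walk on the graph of negative pairwise covariances has spectral gap at most $2e\mu^{-1/D}$, and (b) the items split into two balanced groups whose counts have covariance at most $C_D\,\mu^{1-1/D}\log\mu$ in absolute value. Both orders are optimal for every fixed $D\ge2$. As a consequence, certain DPPs on cubic expanders are at Kullback–Leibler divergence $\Omega(N)$ from every Gaussian KS-DPP with $D\le c\log N$. A sum of three Gaussian kernels with one-dimensional features approximates the same DPPs arbitrarily well.

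## 1 Introduction

Determinantal point processes (DPPs) are standard models for diverse subsets (Kulesza and Taskar, 2012). A general DPP on $N$ items has quadratically many parameters, so large-scale learners restrict its kernel matrix, most often to a low-rank form (Gartrell et al., 2017).

Kawashima and Hino (2026) proposed a different restriction, the kernel-structured DPP (KS-DPP). Each item has one quality and a feature in $\mathbb R^D$, for a total of $d=D+1$ parameters. With the Gaussian kernel and $d=8$, their model matched or exceeded a rank-1024 baseline on two real datasets. They attribute this to interactions that have full rank even when $d$ is small.

We ask how far this advantage can go. One might expect low-dimensional features to force local interactions, but the decay of the Gaussian kernel does not imply this. Correlations are governed by the marginal kernel, which involves a matrix inverse. With large qualities, the marginal kernel becomes long-ranged and can approach a projection onto polynomials, in which the bandwidth plays no role. The features may also cluster at arbitrarily many scales. A limit on what can be learned must hold uniformly over all these cases.

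We prove such limits for the Gaussian kernel. Below, $\mu$ is the expected subset size.

- **Spectral Gap:** For $\mu>2$, the walk on the graph of negative covariances has gap at most $2e\mu^{-1/D}$. This follows from an explicit inequality that holds in every dimension (Theorem 3.1).
- **Separator Theorem:** For $\mu\ge2$, some balanced cut carries covariance at most $C_D\,\mu^{1-1/D}\log\mu$ (Theorem 3.3). For a general DPP, every balanced cut can carry covariance of order $\mu$.
- **Optimality:** For each $D\ge2$, one family of Gaussian KS-DPPs attains both orders, including the logarithm (Theorem 3.4).
- **Lower Bound on the Latent Dimension:** If the data have covariances below a fixed negative constant along a bounded-degree expander, every Gaussian KS-DPP with $D\le c\log N$ loses $\Omega(N)$ nats per observation (Theorem 3.5).

### Related Work

Affandi et al. (2014) learned kernel hyperparameters from observed features. Kawashima and Hino (2026) learn the features themselves, and their theory concerns the Nyström step of the learning algorithm. Anzai and Hino (2026) study approximation by unrestricted DPPs. We know of no earlier result that limits Gaussian KS-DPPs uniformly over features and qualities.

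Our exponents are known for particular regular ensembles. Bardenet and Hardy (2020) obtain variance of order $\mu^{1-1/D}$ for smooth statistics of orthogonal polynomial ensembles with a product Nevai-class measure. In one dimension, such bounds follow from the Christoffel–Darboux formula (Hardy, 2018). The order $\mu^{1-1/D}\log\mu$ is the enhanced area law for free fermions (Gioev and Klich, 2006; Deleporte and Lambert, 2024); see Levi et al. (2023) for counting statistics on the sphere. Fournais and Mikkelsen (2020) prove trace-norm commutator bounds for Schrödinger operators with smooth potentials. Our upper bounds assume no regularity of the features or qualities, and they are not asymptotic.

Several ideas in the proofs are borrowed. Bounding a commutator through an invariant subspace and a dimension count goes back to Berger and Shaw (1973). The choice of test functions follows Hersch (1970) and Bourguignon et al. (1994), and Spielman and Teng (2007) used the same approach for graphs. The walk we study is an analogue of the Berezin transform (Ioos et al., 2020). Our cut adapts the geometric separators of Miller et al. (1997) and Smith and Wormald (1998). The extremal example uses the flat limit of Barthelmé et al. (2023).

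## 2 Kernel-Structured DPP

### 2.1 Determinantal Point Processes

Let $\mathcal Y=\{1,\dots,N\}$. The DPP with positive semidefinite kernel $L$ is
$$
\mathbb P_L(\mathcal A)=\frac{\det L[\mathcal A]}{\det(I+L)},\qquad \mathcal A\subseteq\mathcal Y .
$$
Its marginal kernel is $K=L(I+L)^{-1}$, and its expected size is $\mu=\operatorname{tr}K$. Writing $1_i$ for the indicator of $i\in\mathcal A$, we have $\mathbb E1_i=K_{ii}$ and $\operatorname{Cov}(1_i,1_j)=-K_{ij}^2$ for $i\ne j$.

We call the graph with edge weights $K_{ij}^2$ the *repulsion graph*. For $S\subseteq\mathcal Y$, let
$$
\operatorname{cut}(S)=\sum_{i\in S,\ j\notin S}K_{ij}^2=-\operatorname{Cov}\big(|\mathcal A\cap S|,\,|\mathcal A\setminus S|\big).
$$
For a probability vector $p$ on $\mathcal Y$ with positive entries, let
$$
\lambda_p=\min_{f\text{ nonconstant}}\frac{\frac12\sum_{i,j}K_{ij}^2(f_i-f_j)^2}{\operatorname{Var}_p f}.
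$$
When $p_i=K_{ii}/\mu$, the ratio $\lambda_p/\mu$ is the spectral gap of the walk that moves from $i$ to $j\ne i$ with probability $K_{ij}^2/K_{ii}$.

### 2.2 Gaussian Parameterization

A *Gaussian KS-DPP of dimension* $D\ge1$ has the kernel
$$
L_{ij}=\varepsilon\delta_{ij}+q_iq_j\exp\big(-|x_i-x_j|^2/2\big),
$$
where $\varepsilon\ge0$, $q_i>0$ and $x_i\in\mathbb R^D$ are arbitrary. Rescaling the features absorbs any bandwidth.

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius (Hilbert–Schmidt) and trace norms.

## 3 Limits of KS-DPPs

The proofs of all statements in this section are in Appendices A and B.

### 3.1 Spectral Gap

For integers $n\ge0$, define
$$
\mu_n=\binom{n+D}{D},\qquad m_n=\binom{n+D-1}{D-1}=\frac{D}{n+D}\,\mu_n .
$$
Let $m(\cdot)$ be the piecewise linear function with $m(0)=0$ and $m(\mu_n)=m_n$. It is nondecreasing. Since $\mu_n\le(e(n+D)/D)^D$ and $t\mapsto t^{1-1/D}$ is concave,
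$$
m(\mu)\le e\,\mu^{1-1/D}.
$$
Given a center $x_0\in\mathbb R^D$ and a scale $R>0$, let $\theta_{ij}$ be the angle between $(R,x_i-x_0)$ and $(R,x_j-x_0)$ in $\mathbb R^{D+1}$.

**Theorem 3.1.** *Every Gaussian KS-DPP of dimension $D$ satisfies, for all $x_0$ and $R$,*
$$
\sum_{i,j}K_{ij}^2\sin^2\theta_{ij}\le m(\mu). \tag{1}
$$
*Moreover, $\lambda_p\le2m(\mu)$ whenever $\max_ip_i<1/2$. In particular, if $\mu>2$, the walk on the repulsion graph has spectral gap at most $2e\mu^{-1/D}$.*

The trivial bound on the left side of (1) is $\mu$, so the inequality already has content at moderate sizes. For $\mu=120$, it gives $36$ when $d=4$ and $84$ when $d=8$.

### 3.2 Balanced Cuts

Cheeger rounding of Theorem 3.1 gives only the exponent $1-1/(2D)$. To reach the correct exponent, we bound a commutator in trace norm.

**Lemma 3.2.** *Consider a Gaussian KS-DPP of dimension $D$. Let $B$ be the set of items whose features lie in a given ball of radius $R$, and let $X_l=\operatorname{diag}(x_{il})_{i\in B}$ for a coordinate $l$. Then*
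$$
\big\|X_lK[B]-K[B]X_l\big\|_1\le C_D\,R\,\mu^{1-1/D}.
$$

**Theorem 3.3.** *Consider a Gaussian KS-DPP of dimension $D$ with $\mu\ge2$, and a probability vector $p$ with $\max_ip_i<2/3$. There is a set $S$ with $1/3\le p(S)\le2/3$ and*
$$
\operatorname{cut}(S)\le C_D\,\mu^{1-1/D}\log\mu .
$$

The constants $C_D$ depend only on $D$. The theorem qualifies the full-rank property. Across the cut, the off-diagonal block of $K$ has at most $C_D\tau^{-2}\mu^{1-1/D}\log\mu$ singular values above $\tau$. For fixed $D$ and $\tau$, this is $o(\mu)$.

### 3.3 Optimality

**Theorem 3.4.** *Let $D\ge2$, $n\ge1$ and $0<\delta\le1$. For all sufficiently large $N$, there is a Gaussian KS-DPP of dimension $D$ with $|\mu-\mu_n|\le\delta$ and the following properties, where $p$ is either uniform or $p_i=K_{ii}/\mu$.*

1. *For some $x_0$ and $R$, the left side of (1) is at least $m_n/2$.*
2. *$\lambda_p\ge m_n/4$.*
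3. *Every $S$ with $1/3\le p(S)\le2/3$ has $\operatorname{cut}(S)\ge c_D\,\mu^{1-1/D}\log\mu$, where $c_D>0$ depends only on $D$.*

At the sizes $\mu_n$, inequality (1) is therefore optimal within a factor of $2$, and the bound on $\lambda_p$ within a factor of $8$. These factors do not depend on $n$ or $D$.

### 3.4 Latent Dimension

We now turn to the loss in log-likelihood. The data distribution need not be a DPP.

**Theorem 3.5.** *Let $\Gamma$ be a graph on $N\ge3$ items with maximum degree $\Delta\ge1$ and second-smallest Laplacian eigenvalue $\lambda$. Let $\mathbb P^*$ be a distribution on subsets with $\operatorname{Cov}^*(1_i,1_j)\le-a<0$ on every edge of $\Gamma$. Then every Gaussian KS-DPP of dimension $D$ satisfies*
$$
\mathrm{KL}(\mathbb P^*\,\|\,\mathbb P_L)\ge\frac{N}{72\Delta^2}\Big(a\lambda-2eN^{-1/D}\Big)_+^2 .
$$

For an explicit target, take a cubic bipartite Ramanujan graph with adjacency matrix $A$. Infinitely many such graphs exist (Marcus et al., 2015), and they have $\lambda\ge3-2\sqrt2$. Let $L^*=3I+A$. Then
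$$
I-K^*=\sum_{r\ge0}(-A)^r/4^{r+1}.
$$
Only odd powers contribute on an edge, so $|K^*_{ij}|\ge1/16$ and we may take $a=1/256$. Hence there are absolute constants $c,c'>0$ such that $D\le c\log N$ forces $\mathrm{KL}\ge c'N$. Expansion also shows that every cut with $N/3\le|S|\le2N/3$ has weight of order $N$ under this target.

This obstruction comes from the use of a single embedding. The graph is a union of three perfect matchings with adjacency matrices $A_1,A_2,A_3$, so $L^*=\sum_h(I+A_h)$. Place both endpoints of the $r$-th edge of $A_h$ at $rT\in\mathbb R$. The resulting Gaussian kernel matrix tends to $I+A_h$ as $T\to\infty$. A sum of three KS kernels with $D=1$, which has $6N$ parameters, thus achieves arbitrarily small divergence.

## 4 Conclusion

For every fixed $D\ge2$, we determined the largest order of the spectral gap and of the minimum balanced cut that a Gaussian KS-DPP can have at a given expected size. No choice of features, qualities or bandwidth exceeds these orders, so the limits apply to every learning algorithm for this model. Summing kernels with separate embeddings removes the obstruction in our expander example.

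Our proofs use the Gaussian kernel in an essential way, and we make no claim about other kernels. We also do not know whether $\log N$ is the correct threshold in Theorem 3.5; a larger dimension may be necessary.

## References

- Affandi, R. H., Fox, E., Adams, R., and Taskar, B. (2014). Learning the parameters of determinantal point process kernels. *ICML*.
- Anzai, S. and Hino, H. (2026). Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849.
- Bardenet, R. and Hardy, A. (2020). Monte Carlo with determinantal point processes. *Ann. Appl. Probab.*, 30.
- Barthelmé, S., Tremblay, N., Usevich, K., and Amblard, P.-O. (2023). Determinantal point processes in the flat limit. *Bernoulli*, 29.
- Berger, C. A. and Shaw, B. I. (1973). Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. Amer. Math. Soc.*, 79.
- Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22.
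- Bourguignon, J.-P., Li, P., and Yau, S.-T. (1994). Upper bound for the first eigenvalue of algebraic submanifolds. *Comment. Math. Helv.*, 69.
- Deleporte, A. and Lambert, G. (2024). Widom's conjecture: variance asymptotics and entropy bounds for counting statistics of free fermions. arXiv:2405.07796.
- Fournais, S. and Mikkelsen, S. (2020). An optimal semiclassical bound on commutators of spectral projections with position and momentum operators. *Lett. Math. Phys.*, 110.
- Gartrell, M., Paquet, U., and Koenigstein, N. (2017). Low-rank factorization of determinantal point processes. *AAAI*.
- Gioev, D. and Klich, I. (2006). Entanglement entropy of fermions in any dimension and the Widom conjecture. *Phys. Rev. Lett.*, 96.
- Hardy, A. (2018). Polynomial ensembles and recurrence coefficients. arXiv:1709.01287.
- Hersch, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 270.
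- Ioos, L., Kaminker, V., Polterovich, L., and Shmoish, D. (2020). Spectral aspects of the Berezin transform. arXiv:1811.03155.
- Kawashima, T. and Hino, H. (2026). Scalable learning of determinantal point processes with kernel-structured interactions. arXiv:2610.12829.
- Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5.
- Levi, M., Marzo, J., and Ortega-Cerdà, J. (2023). Linear statistics of determinantal point processes and norm representations. arXiv:2311.03204.
- Marcus, A., Spielman, D. A., and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182.
- Miller, G. L., Teng, S.-H., Thurston, W., and Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44.
- Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23.
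- Smith, W. D. and Wormald, N. C. (1998). Geometric separator theorems and applications. *FOCS*.
- Spielman, D. A. and Teng, S.-H. (2007). Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.*, 421.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. AMS.

# Supplementary Materials

## A Lifting the Marginal Kernel to a Projection

Throughout, $C$ and $c$ denote positive constants that depend only on $D$.

### A.1 Reductions

Let $K^0$ be the marginal kernel of $(L-\varepsilon I)/(1+\varepsilon)$. Then $K=(\varepsilon I+K^0)/(1+\varepsilon)$. The off-diagonal entries of $K$ are those of $K^0$ divided by $1+\varepsilon$, and $\operatorname{tr}K^0\le\mu$. It therefore suffices to prove (1) and Lemma 3.2 for $\varepsilon=0$. By translation, we take the center to be $0$.

### A.2 The Projection

Let $\gamma(dz)=\pi^{-D}e^{-|z|^2}dz$ on $\mathbb C^D$, and let $\mathcal F$ be the Fock space of entire functions in $L^2(\gamma)$. It has the orthonormal basis $e_\alpha=z^\alpha/\sqrt{\alpha!}$ and the reproducing kernel $e^{z\cdot\bar w}$. The orthogonal projection onto $\mathcal F$ maps $\bar z_lf$ to $\partial f/\partial z_l$.

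Put $w_i=q_ie^{-|x_i|^2/2}$, and define $E:\mathcal F\to\mathbb C^N$ by $Ef=(w_if(x_i))_i$. Then $E^*v=\sum_iv_iw_ie^{x_i\cdot z}$ and $EE^*=L$.

We work in $L^2(\Omega)$, where $\Omega=\mathcal Y\sqcup\mathbb C^D$ carries the counting measure on $\mathcal Y$ and $\gamma$ on $\mathbb C^D$. Each $s\in\Omega$ has a position $z(s)\in\mathbb C^D$, with $z(i)=x_i$. Functions on $\Omega$ act as multiplication operators. Define
$$
H=\mathbb C^N\oplus\mathcal F,\qquad G=\{(Ef,f):f\in\mathcal F\}.
$$
Let $P_0$ and $P$ be the orthogonal projections onto $H$ and $G$, and put $\Pi=P_0-P$ and $P^\perp=1-P$.

The item block of $P$ is $E(1+E^*E)^{-1}E^*=K$. The projection $\Pi$ has rank $N$, range $\{(v,-E^*v)\}$ and item block $I-K$. Consequently,
$$
\rho_\alpha:=\langle e_\alpha,\Pi e_\alpha\rangle\in[0,1],\qquad\sum_\alpha\rho_\alpha=\mu. \tag{2}
$$
All three projections have integral kernels. If $\chi$ is the indicator of a set of bounded positions, then $\chi P_0$ is Hilbert–Schmidt. This makes the traces below finite.

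### A.3 A Dimension Count

Let $\xi=(R,z_1,\dots,z_D)$ and $\sigma=\xi/|\xi|$, with components indexed by $0,\dots,D$. Put $\sin^2\theta(s,t)=1-|\langle\sigma(s),\sigma(t)\rangle|^2$, which extends the definition of $\theta_{ij}$.

By Lagrange's identity, $\sin^2\theta(s,t)\ge R^2|z(s)-z(t)|^2/(|\xi(s)|^2|\xi(t)|^2)$. If $|z(s)|\le2R$, then $|\xi(s)|^2\le5R^2$ and $|\xi(t)|^2\le9R^2+2|z(s)-z(t)|^2$. Hence
$$
\min\Big\{1,\frac{|z(s)-z(t)|^2}{R^2}\Big\}\le55\sin^2\theta(s,t)\qquad\text{if }|z(s)|\le2R. \tag{3}
$$

Let $\mathcal F_\xi$ consist of the entire functions $f$ with $|\xi|f\in L^2(\gamma)$. Define the closed subspaces
$$
H'=\mathbb C^N\oplus|\xi|\mathcal F_\xi,\qquad G'=\{|\xi|\,(Ef,f):f\in\mathcal F_\xi\},
$$
with projections $P_0'$ and $P'$. Since $G'$ is a graph, it has codimension $N$ in $H'$. Put $s_j=R^2+D+j$. The functions $|\xi|e_\alpha/\sqrt{s_{|\alpha|}}$ form an orthonormal basis of $|\xi|\mathcal F_\xi$.

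Multiplication by a polynomial preserves entire functions, so
$$
\sigma_aG'\subseteq G,\qquad\sigma_aH'\subseteq H\qquad(0\le a\le D). \tag{4}
$$
Define the unital positive map $\Phi(T)=\sum_a\bar\sigma_aT\sigma_a$. By (4), $\Phi(P)$ is the identity on $G'$, and $\Phi(P_0)$ is the identity on $H'$. Therefore
$$
\Theta:=\Phi(P)-P'=(1-P')\Phi(P)(1-P')\quad\text{satisfies}\quad0\preceq\Theta\preceq1 .
$$

**Lemma A.1.** *For the indicator $\chi$ of any set of bounded positions,*
$$
\iint\chi(s)\,|P(s,t)|^2\sin^2\theta(s,t)\le\operatorname{tr}(\chi\Theta\chi). \tag{5}
$$
*In addition,*
$$
\operatorname{tr}(P_0'\Theta P_0')\le m(\mu). \tag{6}
$$

*Proof.* The kernel of $\Phi(P)$ is $P(s,t)\sum_a\overline{\sigma_a(s)}\sigma_a(t)$, and $P(s,s)=\int|P(s,t)|^2$. Thus the left side of (5) equals $\operatorname{tr}\chi(\Phi(P)-\Phi(P)^2)\chi$. Since $\Phi(P)-\Phi(P)^2=\Theta-\Theta^2\preceq\Theta$, we obtain (5).

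Next, $P=P_0-\Pi$ gives $P_0'\Theta P_0'=(P_0'-P')-P_0'\Phi(\Pi)P_0'$. Its trace is
$$
N-\operatorname{tr}\Big(\Pi\sum_a\sigma_aP_0'\bar\sigma_a\Big).
$$
The operator $\sum_a\sigma_aP_0'\bar\sigma_a$ is the identity on $\mathbb C^N$. On $L^2(\gamma)$, it equals $\sum_{\alpha,a}s_{|\alpha|}^{-1}(\xi_ae_\alpha)(\xi_ae_\alpha)^*$. Multiplication by $z_l$ raises $\alpha_l$ by one and contributes the factor $\sqrt{\alpha_l+1}$. Hence each $e_\alpha$ with $|\alpha|=j$ is an eigenvector, with eigenvalue $R^2/s_j+j/s_{j-1}=1-\delta_j$, where
$$
\delta_j=\frac{j+D}{s_j}-\frac{j}{s_{j-1}}=\frac{D-1}{s_j-1}+\frac{R^2}{s_j(s_j-1)} .
$$
Since $\operatorname{tr}\Pi=N$, it follows that $\operatorname{tr}(P_0'\Theta P_0')=\sum_\alpha\rho_\alpha\delta_{|\alpha|}$.

The sequence $\delta_j$ is positive and decreasing, and there are $m_j$ indices of degree $j$. Under the constraints (2), the sum is therefore largest when the lowest degrees are filled first. This maximum is piecewise linear in $\mu$, with breakpoints $\mu_n$. Using $jm_j=(j+D-1)m_{j-1}$, its value at $\mu_n$ telescopes:
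$$
\sum_{j\le n}m_j\delta_j=m_n\,\frac{n+D}{s_n}\le m_n .
$$
This proves (6). $\square$

## B Missing Proofs

### B.1 Proof of Theorem 3.1

Take $\chi=1_{\mathcal Y}$ in (5), and keep only the terms with $t\in\mathcal Y$. Since $\mathbb C^N\subseteq H'$, we have $\operatorname{tr}(\chi\Theta\chi)\le\operatorname{tr}(P_0'\Theta P_0')$. Then (6) gives (1).

For the bound on $\lambda_p$, continuity lets us assume that the features are distinct. Consider
$$
\sum_ip_i\log\big(R^2+|x_i-x_0|^2\big)-\log R .
$$
This tends to $+\infty$ as $R+|x_0|\to\infty$. It also tends to $+\infty$ as $R\to0$ with $x_0$ bounded, because $\max_ip_i<1/2$. Choose $(x_0,R)$ to be a minimizer.

Let $\Psi_i$ be the orthogonal projection matrix onto the vector $(R,x_i-x_0)$, and put $\bar\Psi=\sum_ip_i\Psi_i$. The first-order conditions state that $\bar\Psi_{00}=1/2$ and $\bar\Psi_{0l}=0$ for $l\ge1$. The remaining block is positive semidefinite with trace $1/2$, so $\|\bar\Psi\|_F^2\le1/2$. Therefore
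$$
\sum_ip_i\|\Psi_i-\bar\Psi\|_F^2\ge\tfrac12,\qquad\|\Psi_i-\Psi_j\|_F^2=2\sin^2\theta_{ij}. \tag{7}
$$
Apply the definition of $\lambda_p$ to each matrix entry of $\Psi_i$ and sum over the entries. With (1), this gives $\lambda_p/2\le m(\mu)$. Finally, if $\mu>2$, then $K_{ii}/\mu<1/2$ for all $i$. $\square$

### B.2 Proof of Lemma 3.2

Write $\mathcal C=X_lK[B]-K[B]X_l$. We prove two bounds, each valid for every $R$:
$$
\|\mathcal C\|_1\le CR\big(\mu^{1-1/D}+R^{2D-2}\big), \tag{8}
$$
$$
\|\mathcal C\|_1\le C\big(R\mu^{1-1/D}+\mu/R\big). \tag{9}
$$
The lemma follows from (8) when $R^2\le\mu^{1/D}$, and from (9) otherwise.

Both proofs use the cutoff $h(r)=\min\{1,(2-r/R)_+\}$. They also use the following inequality, valid for real scalars $b,b'$ and real vectors with $|\phi|,|\phi'|\le1$:
$$
\langle b\phi-b'\phi',y-y'\rangle\ge\tfrac{b+b'}2\langle\phi-\phi',y-y'\rangle-|b-b'|\,|y-y'| . \tag{10}
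$$

**Proof of (8).** Let $\chi$ and $\eta$ be the indicators of $\{|z|\le2R\}$ and $\{|z|\le3R\}$ in $\Omega$. Put $M=\mu^{1-1/D}+R^{2D-2}$.

*Step 1: $\operatorname{tr}(\chi\Theta\chi)\le CM$.* Since $0\preceq\Theta\preceq\Phi(P_0)$,
$$
\Theta\preceq2P_0'\Theta P_0'+2(1-P_0')\Theta(1-P_0')\preceq2P_0'\Theta P_0'+2\big(\Phi(P_0)-P_0'\big).
$$
The first term has trace at most $2m(\mu)$, by (6). The second term vanishes on the items. On $\mathbb C^D$, we have $\Phi(P_0)(z,z)=e^{|z|^2}$, while Jensen's inequality for the Poisson distribution gives
$$
P_0'(z,z)=|\xi|^2\sum_{j\ge0}\frac{|z|^{2j}}{j!\,s_j}\ge e^{|z|^2}\frac{R^2+|z|^2}{R^2+D+|z|^2}\ge e^{|z|^2}\Big(1-\frac D{R^2}\Big).
$$
Integrating against $\gamma$ over $|z|\le2R$ gives $\operatorname{tr}\chi(\Phi(P_0)-P_0')\chi\le CR^{2D-2}$, as required.

Together with (3) and (5), this yields
$$
\iint\chi(s)|P(s,t)|^2\min\Big\{1,\frac{|z(s)-z(t)|^2}{R^2}\Big\}\le CM. \tag{11}
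$$

*Step 2: $G$ is almost invariant under a truncated coordinate.* Let $\zeta=z_l\eta$. We claim that
$$
\|\chi P^\perp\zeta P\chi\|_1\le CRM. \tag{12}
$$
By (4), we have $P\sigma_0=\sigma_0P'+P\sigma_0(1-P')$ and $P^\perp\sigma_lP'=0$. Also, $\zeta\sigma_0=R\eta\sigma_l$ and $\chi(1-\eta)=0$. These identities give
$$
\chi P^\perp\zeta P\sigma_0\chi=R\,\big[\chi P(1-\eta)\big]\,\sigma_l\,\big[(1-\eta)P'\chi\big]+\big[\chi P^\perp\zeta P\big]\big[P\sigma_0(1-P')\chi\big].
$$
We bound the four bracketed factors in Frobenius norm.

- By (11), $\|\chi P(1-\eta)\|_F^2\le CM$.
- We have $P'=\Phi(P)-\Theta$. The kernel of $\Phi(P)$ is bounded in modulus by that of $P$, and $\|\Theta\chi\|_F^2\le\operatorname{tr}(\chi\Theta\chi)$. Hence $\|(1-\eta)P'\chi\|_F^2\le CM$.
- For $|z(s)|\le2R$, we have $|\zeta(s)-\zeta(t)|\le C\min\{R,|z(s)-z(t)|\}$. Since $P^\perp\zeta P=(\zeta P-P\zeta)P$, inequality (11) gives $\|\chi P^\perp\zeta P\|_F^2\le CR^2M$.
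- Since $\sigma_0P\sigma_0\preceq\Phi(P)$, we have $\|P\sigma_0(1-P')\chi\|_F^2\le\operatorname{tr}(\chi\Theta\chi)\le CM$.

Now use $\|TT'\|_1\le\|T\|_F\|T'\|_F$, the bound $|\sigma_l|\le1$, and the bound $\sigma_0\ge1/\sqrt5$ on the support of $\chi$. This proves (12).

*Step 3: the imaginary part.* Let $\upsilon=\operatorname{Im}\zeta$, which vanishes on the items, and put
$$
J=\sum_{i\in B}\int|P(i,t)|^2|\upsilon(t)| .
$$
Take $\psi=h(|z|)\operatorname{sgn}\upsilon$, with $\operatorname{sgn}0=0$, so that $\psi=\psi\chi$. Expanding the trace and symmetrizing in $s$ and $t$ gives
$$
\operatorname{Im}\operatorname{tr}\big(\psi\chi P^\perp\zeta P\chi\big)=\frac12\iint|P(s,t)|^2\big(\psi(s)-\psi(t)\big)\big(\upsilon(s)-\upsilon(t)\big).
$$
By (12), the left side is at most $CRM$.

Apply (10) on the right, with $b=h(|z|)$ and $\phi=\operatorname{sgn}\upsilon$. The first term of (10) is nonnegative, and it is at least $|\upsilon(t)|/2$ when $s\in B$. The second term vanishes unless $s$ or $t$ lies in the support of $\chi$. In that case its modulus is at most $CR\min\{1,|z(s)-z(t)|^2/R^2\}$, so (11) bounds its integral by $CRM$. We conclude that $J\le CRM$.

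*Step 4: conclusion.* The matrix $\mathcal C$ equals $1_BP^\perp(\operatorname{Re}\zeta)P1_B$ minus its adjoint. Since $\operatorname{Re}\zeta=\zeta-\mathrm i\upsilon$ and $1_B\upsilon=0$,
$$
1_BP^\perp(\operatorname{Re}\zeta)P1_B=1_BP^\perp\zeta P1_B+\mathrm i\,1_BP\upsilon P1_B .
$$
The two terms have trace norm at most $CRM$ and $J$, respectively. This proves (8).

**Proof of (9).** Write $z=x+\mathrm iy$, and identify $\mathbb C^D$ with $\mathbb R^{2D}$. Let $T_l$ act by multiplication by $x_{il}$ on the items and by $\partial/\partial z_l$ on $\mathcal F$. The range $\{(v,-E^*v)\}$ of $\Pi$ is invariant under $T_l$, and $P_0\bar z_lu=T_lu$ for $u$ in this range. Hence
$$
\Pi\bar z_l\Pi=T_l\Pi. \tag{13}
$$
Subtracting the adjoint of (13) and restricting to $B$ gives $\mathcal C=2\mathrm i\,1_B\Pi y_l\Pi1_B$. Thus
$$
\|\mathcal C\|_1\le2\sum_{i\in B}\int|\Pi(i,t)|^2|y(t)|. \tag{14}
$$

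Define $\varrho(z)=\pi^{-D}e^{-|z|^2}\Pi(z,z)$ on $\mathbb C^D$. This function has Gaussian decay, and it satisfies $0\le\varrho\le\pi^{-D}$ and $\int\varrho\,dz=\mu$.

We evaluate the kernels in (13) on the diagonal. The left side is $\int|\Pi(s,t)|^2\overline{z_l(t)}$. The right side is $x_{il}\Pi(i,i)$ at an item $i$. At a point $z\in\mathbb C^D$, it is the Wirtinger derivative $\partial_{z_l}[\Pi(z,z)]$. Consequently, the vector
$$
\int|\Pi(s,t)|^2\big(z(t)-z(s)\big)
$$
vanishes when $s$ is an item. At $s=z\in\mathbb C^D$, its product with the density of $\gamma$ is $\frac12\nabla\varrho(z)$. Symmetrization and integration by parts now give, for every Lipschitz vector field $V$ on $\mathbb R^{2D}$,
$$
\iint|\Pi(s,t)|^2\big\langle V(z(s))-V(z(t)),\,z(s)-z(t)\big\rangle=\int\varrho\,\operatorname{div}V\,dz. \tag{15}
$$
The choice $V(z)=z$ shows that $\iint|\Pi(s,t)|^2|z(s)-z(t)|^2=2D\mu$.

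Next take $V(x,y)=(0,\,h(|x|)\phi(y))$, where $\phi(y)=y/\sqrt{|y|^2+\tau^2}$ and $\tau>0$. The map $\phi$ is monotone, so the first term of (10) is nonnegative. For $s\in B$, that term is at least $\langle\phi(y(t)),y(t)\rangle/2$. The second term has modulus at most $|z(s)-z(t)|^2/R$. Thus (15) implies
$$
\frac12\sum_{i\in B}\int|\Pi(i,t)|^2\langle\phi(y(t)),y(t)\rangle\le\int\varrho\,h(|x|)\operatorname{div}\phi(y)\,dz+\frac{2D\mu}R .
$$
We have $0\le\operatorname{div}\phi\le D/|y|$. The divergence theorem also gives $\int_{|y|\le r}\operatorname{div}\phi\,dy\le Cr^{D-1}$. Splitting the integral on the right at $|y|=r$ bounds it by $CR^Dr^{D-1}+D\mu/r$. Choose $r=\mu^{1/D}/R$ and let $\tau\to0$. With (14), this proves (9). $\square$

### B.3 Proof of Theorem 3.3

There are finitely many cuts, so by continuity we may assume that the features are distinct. Let $U$ be a smallest closed axis-parallel cube with $p$-mass at least $2/3$. Its side is $2r$ for some $r>0$, and we translate its center to $0$.

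Overlay a uniformly shifted grid of mesh $r$. The *pieces* are the cells that meet $U$, together with the rest of space as one further piece. By minimality of $U$, each cell has mass less than $2/3$. The last piece has mass at most $1/3$. Some union $S$ of pieces therefore has mass in $[1/3,2/3]$. Indeed, we can take one piece of mass at least $1/3$ if there is one, and otherwise add pieces until the mass reaches $1/3$.

Put $R=4\sqrt D\,r$ and $B=\{i:|x_i|\le R\}$. Any separated pair has an endpoint within distance $R/2$ of the origin. By (1) and (3), the separated pairs whose other endpoint is outside $B$ have total weight at most $Cm(\mu)$.

A pair inside $B$ is separated with probability at most $\sum_l|x_{il}-x_{jl}|/r$. It thus suffices to show that, for each $l$,
$$
\sum_{i,j\in B}K_{ij}^2|x_{il}-x_{jl}|\le CR\,\mu^{1-1/D}\log\mu. \tag{16}
$$
Let $W_\omega=e^{\mathrm i\omega X_l}K[B]-K[B]e^{\mathrm i\omega X_l}$. Since $\pi|t|=\int_0^\infty|e^{\mathrm i\omega t}-1|^2\omega^{-2}d\omega$, the left side of (16) equals
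$$
\frac1\pi\int_0^\infty\|W_\omega\|_F^2\,\frac{d\omega}{\omega^2}.
$$
Differentiating $e^{\mathrm i\omega X_l}K[B]e^{-\mathrm i\omega X_l}$ in $\omega$ and applying Lemma 3.2 gives $\|W_\omega\|_1\le C\omega R\mu^{1-1/D}$. We also have $\|W_\omega\|_{\rm op}\le2\min\{1,\omega R\}$ and $\|W_\omega\|_F^2\le4\mu$. Hence
$$
\|W_\omega\|_F^2\le C\min\big\{\omega^2R^2\mu^{1-1/D},\ \omega R\mu^{1-1/D},\ \mu\big\}.
$$
Use these three bounds, in order, on the ranges separated by $\omega=1/R$ and $\omega=\mu^{1/D}/R$. This proves (16). $\square$

### B.4 Proof of Theorem 3.4

**The construction.** Equip the sphere $S^D$ with its uniform probability measure. The homogeneous polynomials of degree $n$ in $D+1$ variables form a space $V_n$ of dimension $\mu_n$. By the addition formula, its reproducing kernel is $Z(\langle u,v\rangle)$, where $Z=C_n^{(\beta)}$ is the Gegenbauer polynomial with $\beta=(D+1)/2$.

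Partition the hemisphere $\{u_0>0\}$ into $N$ cells of equal measure, with diameters tending to zero as $N\to\infty$. Choose a point $u_i=(u_{i0},\bar u_i)$ in each cell. For $t>0$, set
$$
x_i=t\,\bar u_i/u_{i0},\qquad q_i=t^{-n-1/2}u_{i0}^n\,e^{|x_i|^2/2},\qquad\varepsilon=0 .
$$
Then $L=\sum_{k\ge0}t^{2k-2n-1}L^{(k)}$, with the positive semidefinite matrices
$$
L^{(k)}_{ij}=(u_{i0}u_{j0})^{n-k}(\bar u_i\cdot\bar u_j)^k/k!\,.
$$
As $t\to0$, the coefficients with $k\le n$ diverge, and the remaining terms sum to $O(t)$. Hence $K$ tends to the orthogonal projection onto $\{(g(u_i))_i:g\in V_n\}$.

By convergence of Riemann sums, this projection has rank $\mu_n$ for large $N$, and its entries are $N^{-1}(Z(\langle u_i,u_j\rangle)+o(1))$ uniformly in $i,j$. In particular, the two choices of $p$ agree up to a factor $1+o(1)$. We fix $n$, take $N$ large, and then take $t$ small. All the estimates below have strict slack, so they also hold for small $\varepsilon>0$.

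**Property 1.** Take $x_0=0$ and $R=t$, so that $\theta_{ij}$ is the angle between $u_i$ and $u_j$. Let $\theta$ be the angle between two independent uniform points of $S^D$. The left side of (1) converges to $\mathbb E[Z(\cos\theta)^2\sin^2\theta]$.

We have $\mathbb E\sin^2\theta=D/(D+1)$. Weighting the law of $\cos\theta$ by $\sin^2\theta$ gives the orthogonality measure of $C_n^{(\beta)}$. Under the normalized version of that measure, $Z^2$ has mean $\beta\mu_n/(n+\beta)$. Therefore
$$
\mathbb E[Z(\cos\theta)^2\sin^2\theta]=\frac{D\mu_n}{2n+D+1}=\frac{n+D}{2n+D+1}\,m_n>\frac{m_n}2 . \tag{17}
$$

**Property 2.** Extend a function $f$ on the items to an even step function on $S^D$. Define
$$
\varphi(\theta)=\tfrac12\,\mathbb E\big[(f(u)-f(v))^2\mid\angle(u,v)=\theta\big].
$$
Uniformly in $f$,
$$
\tfrac12\sum_{i,j}K_{ij}^2(f_i-f_j)^2=\mathbb E[Z(\cos\theta)^2\varphi(\theta)]+o(1)\operatorname{Var}f. \tag{18}
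$$
Let $f^{(k)}$ be the spherical harmonic component of $f$ of degree $k$. Only even degrees occur, and
$$
\varphi(\theta)=\sum_{k\ge2}\big(1-G_k(\cos\theta)\big)\|f^{(k)}\|^2,
$$
where $G_k$ is the zonal polynomial normalized by $G_k(1)=1$.

Laplace's formula states that $G_k(\cos\theta)=\mathbb E(\cos\theta+\mathrm iw\sin\theta)^k$, where $w$ is one coordinate of a uniform point of $S^{D-1}$. The base has modulus at most one, and $\mathbb Ew^2=1/D$. For $k\ge2$, this gives $|G_k(\cos\theta)|\le1-(1-1/D)\sin^2\theta$. Since $D\ge2$,
$$
\varphi(\theta)\ge\tfrac12\sin^2\theta\,\operatorname{Var}f. \tag{19}
$$
Property 2 follows from (17), (18) and (19).

**Property 3.** Let $f=1_S$. For large $N$, balance implies $\operatorname{Var}f\ge1/5$. Since $f$ takes values in $\{0,1\}$, the triangle inequality along a random great circle gives $\varphi(k\theta)\le k\varphi(\theta)$ whenever $k\theta\le\pi$.

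For $0<\theta\le\pi/2$, choose $k=\lceil\pi/(4\theta)\rceil$, so that $k\theta\in[\pi/4,3\pi/4]$. By (19), $\varphi(k\theta)\ge1/20$, and hence $\varphi(\theta)\ge c\theta$. The density of $\theta$ is proportional to $\sin^{D-1}\theta$, so (18) gives
$$
\operatorname{cut}(S)\ge c\int_0^{\pi/2}Z(\cos\theta)^2\,\theta^D\,d\theta-o(1).
$$
Theorem 8.21.13 of Szegő (1975) implies that, uniformly for $1/n\le\theta\le\pi/2$,
$$
Z(\cos\theta)=b_n(\sin\theta)^{-\beta}\Big[\cos\big((n+\beta)\theta-\beta\pi/2\big)+O\big(1/(n\theta)\big)\Big],\qquad b_n\asymp n^{\beta-1}.
$$
Since $2\beta=D+1$, the integral is at least $cn^{D-1}\log n$ for large $n$. This is of order $\mu^{1-1/D}\log\mu$. The finitely many remaining values of $n$ are covered by Property 2, after decreasing $c_D$. $\square$

### B.5 Proof of Theorem 3.5

Write $\kappa=\mathrm{KL}(\mathbb P^*\|\mathbb P_L)$. By continuity, we may assume that the features are distinct.

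DPPs are strongly Rayleigh (Borcea et al., 2009), and so they have the stochastic covering property (Pemantle and Peres, 2014). It states that, given $1_1,\dots,1_{i-1}$, the laws of the later coordinates under $1_i=0$ and $1_i=1$ can be coupled to differ in at most one coordinate.

Suppose that $F$ changes by at most $\Lambda$ when one coordinate is flipped. Under $\mathbb P_L$, each increment of its Doob martingale then lies in an interval of length $2\Lambda$. Hoeffding's lemma gives $\log\mathbb Ee^{t(F-\mathbb EF)}\le N\Lambda^2t^2/2$. By the variational formula for the KL divergence,
$$
|\mathbb E^*F-\mathbb EF|\le\Lambda\sqrt{2N\kappa}. \tag{20}
$$
Let $r_i=\mathbb E^*1_i$. Applying (20) to a signed sum of the indicators gives $\sum_i|K_{ii}-r_i|\le\sqrt{2N\kappa}$.

Choose $x_0$ and $R$ as in Appendix B.1, with $p$ uniform. Then (7) and the definition of $\lambda$ give $\sum_{i\sim j}\sin^2\theta_{ij}\ge\lambda N/4$, where the sum runs over the edges of $\Gamma$. Define
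$$
F=\sum_{i\sim j}\sin^2\theta_{ij}\,(1_i-r_i)(1_j-r_j).
$$
Flipping one coordinate changes $F$ by at most $\Delta$. Under the target, $\mathbb E^*F\le-a\lambda N/4$. Under the model, (1) and $\mu\le N$ give
$$
\begin{aligned}
\mathbb EF&=\sum_{i\sim j}\sin^2\theta_{ij}\big[(K_{ii}-r_i)(K_{jj}-r_j)-K_{ij}^2\big]\\
&\ge-\frac\Delta2\sqrt{2N\kappa}-\frac e2N^{1-1/D}.
\end{aligned}
$$
Substituting both estimates into (20) yields
$$
\frac N4\big(a\lambda-2eN^{-1/D}\big)\le\frac{3\Delta}2\sqrt{2N\kappa}.
$$
Solving for $\kappa$ proves the theorem. $\square$
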